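# Constant Bearing Pursuit on a Branch Can Approximately Trace Any Jordan Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant bearing (CB) pursuit is known to generate straight, circling and spiraling motions, as well as motions with periodic shape. We show that one sufficiently long branch attached to a circling cycle can generate far more. For any Jordan curve and any tolerance, we choose a finite chain of unit-speed pursuers, their bearing angles, and an initial state (including the radius of the cycle), so that the last agent travels around the curve forever, with position error below the tolerance. Two angles in the chain are right angles, and the rest are acute. No agent uses a reference trajectory, a clock or a global frame. When the cycle has two agents, the motion lies on a Lyapunov stable torus in shape space, so the pattern persists up to rigid motion under small changes of the initial state. We give no bound on the number of agents.

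## I. Background

A central question about pursuit-based collectives is which global motions a simple pairwise rule can produce. Cyclic pursuit generates circular formations [1]. Under the CB law of [2], it generates lines, circles, shape-preserving spirals and precessing three-agent motions [3], [4]. Related laws give rosette-like orbits [5], [6], and a slower pursuer of a target on an ellipse approaches a closed curve unless capture occurs [7]. Linear consensus protocols produce trochoids [8]. Formations of arbitrary shape have also been studied, using a pursuit law designed for the desired curve [9].

Galloway and Dey [10] attached branches to a CB pursuit cycle. They showed that one branch agent can join a relative equilibrium. They also found that an agent with bearing angle $\pi/2$ behind a circling cycle has a conserved quantity and periodic shape. They proposed multi-tiered branches as the next case to study.

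This paper shows that multi-tiered branches are universal in the following sense. Let $F$ be continuous on the closed unit disc and holomorphic inside it. For a suitable branch and initial state, the last agent stays arbitrarily close to $F(e^{i\nu t})$ for all time, for some $\nu>0$. The agent flies small loops whose center moves along the curve, so the approximation concerns position only. Taking $F$ to be a Riemann map gives any Jordan curve. This is a pursuit analogue of Kempe's theorem on drawing curves with linkages [11], [12]. We know of no earlier result of this kind for a fixed pursuit law.

The branch has four parts:

1. A right-angle agent, on one of the orbits of [10], creates an oscillation with many harmonics.
2. Acute-angle agents adjust the amplitudes and phases of these harmonics.
3. A second right-angle agent converts selected harmonics into a slow drift of its turning center.
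4. A long string of agents with angle $\pi/6$ amplifies the drift into the desired curve.

The last part exploits string instability, which is usually regarded as a defect [13]. The proofs borrow Cauchy–Kovalevskaya-type norms in the form used by Chemin and Lerner [14], Darboux's method for coefficient asymptotics [15], and the KAM theorem.

## II. Modeling the Branch

### A. Agents and the Pursuit Law

We identify the plane with $\mathbb C$. An agent has position $z$ and heading $\phi$, with $\dot z=e^{i\phi}$. Its target has position $z_*$ and heading $\phi_*$. The shape variables of [3] are defined by
$$z_*-z=\rho e^{i(\phi+\kappa)},\qquad \theta=\pi+\kappa+\phi-\phi_* .$$
As in [10], the only separation requirement is $\rho>0$ for each pursuer and its target.

The CB law with bearing angle $\alpha$ and gain $\mu>0$ is $\dot\phi=\mu\sin(\kappa-\alpha)+(\sin\kappa+\sin\theta)/\rho$. It gives
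$$\dot\kappa=-\mu\sin(\kappa-\alpha),\quad \dot\theta=-\dot\phi_*+\frac{\sin\kappa+\sin\theta}{\rho},\quad \dot\rho=-\cos\kappa-\cos\theta. \tag{1}$$
The *CB manifold*, on which $\kappa=\alpha$ for every agent, is invariant. We work on it until Section IV. There,
$$\dot z=e^{-i\alpha}\frac{z_*-z}{|z_*-z|}. \tag{2}$$
This equation is preserved by rigid motions and by the rescaling $z(t)\mapsto z(Mt)/M$.

A *branch* is a finite chain whose first agent pursues agent 1 of the cycle, and whose other agents each pursue their predecessor.

### B. Following a Nearly Circling Target

An agent with $0<\alpha<\pi/2$ is called a *follower*, and a *standard follower* if $\alpha=\pi/6$. If a heading has the form $t+\chi+\eta(t)$ with $\chi$ constant, we call $\eta$ its *deviation*. The mean of $\eta$ may be absorbed into $\chi$.

Let a follower's target have deviation $\eta$. Put $\theta=\pi-\alpha+\vartheta$, $\rho=2\sin\alpha+r$, $x=(\vartheta,r)^T$ and $c=\cot\alpha$. Then (1) becomes
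$$\dot x=Ax+Q(x)-\dot\eta\,\mathbf e_1,\qquad A=\begin{pmatrix}-c/2&-1/(2\sin\alpha)\\ \sin\alpha&0\end{pmatrix}, \tag{3}$$
where $Q$ is analytic and $Q(x)=O(|x|^2)$. The follower's heading is $t+\chi-2\alpha+\eta+\vartheta$.

Since $A$ is Hurwitz, $R=(d/dt-A)^{-1}$ is convolution with an integrable kernel. With $V=-(I+AR)\mathbf e_1$, bounded solutions satisfy
$$x=V\eta+RQ(x),\qquad T_\alpha\eta:=\eta+\vartheta=G_c\eta+\mathbf e_1^TRQ(x). \tag{4}$$
The multipliers of these operators on $e^{i\omega t}$ satisfy
$$G_c(\omega)=\frac{1+ic\omega}{1-2\omega^2+ic\omega},\qquad |V(\omega)|\le C\min(1,|\omega|). \tag{5}$$
For standard followers we write $T$ and $G$.

We use two kinds of Banach algebra. The first consists of bounded functions on the line, or bounded holomorphic functions on a horizontal strip, with the supremum norm. The second consists of absolutely convergent trigonometric series with a submultiplicative weight that is at least 1.

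**Lemma 2.1.** *In each of these algebras, (4) has a unique small solution $x=O(\|\eta\|)$ for small $\eta$, and this solution is analytic in $\eta$. The radius and the bounds are independent of the algebra and locally uniform in $\alpha\in(0,\pi/2)$. If $\eta$ has period $2\pi/\Omega$, then after removing means,*
$$\|T_\alpha\eta\|\le C\|\eta\|/\Omega,\qquad \|T_\alpha\eta-G_c\eta\|\le C\|\eta\|^2/\Omega. \tag{6}$$

*Proof.* The operators $R$ and $V$ have a common bound on all these algebras, so the contraction principle applies. The derivatives of $T_\alpha\eta$ and $G_c\eta$ are $\mathbf e_1^T(Ax+Q(x))$ and $\mathbf e_1^TAV\eta$. Integrating a periodic function of mean zero gains a factor $O(1/\Omega)$, which gives (6). ∎

We take the radius so small that $x$ lies well inside a ball on which (3) contracts a fixed quadratic norm. Each such solution then attracts nearby solutions with the same input exponentially.

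The *turning center* of an agent is $Z=z+ie^{i\phi}$. For an agent with deviation $\eta$, and for a follower and its target, respectively,
$$\dot Z=-\dot\eta\,e^{i\phi},\qquad Z-Z_*=e^{i\phi_*}\Phi(x). \tag{7}$$
Here $\Phi(x)=ie^{i(\vartheta-2\alpha)}-i-\rho e^{i(\vartheta-\alpha)}$, and $\Phi(0)=0$.

## III. Cyclic Pursuit with a Multi-tiered Branch

### A. Amplifying a Slow Drift

By (7), a deviation with frequency near $-1$ produces a slow, large motion of the turning center. Standard followers amplify this motion. They amplify some other frequencies much faster, so we need norms that keep track of those frequencies too.

Fix integers $P\ge2$ and $K\ge1$, and an irrational $\delta>0$ with $KP\delta<1/4$. For $1\le k\le K$, set
$$\nu=P\delta,\qquad \Omega_2=P-\nu,\qquad m_k=kP-1,\qquad \omega_k=m_k-k\Omega_2=-1+k\nu .$$
Fix an integer $L\ge1/\delta$, so that $L>m_K$, and write $\langle m\rangle=\min(|m|,L)$. The mode $e_{m,n}=e^{i(m-n\Omega_2)t}$ is said to have *degree* $m$. For $\sigma\ge0$, define the algebra norm
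$$\Big\|\sum f_{m,n}e_{m,n}\Big\|_\sigma=\sum|f_{m,n}|\,e^{\sigma\langle m\rangle}.$$
A mode of frequency $\omega$ is *resonant* if $\big||\omega|-1\big|<1/4$. A product of two resonant modes is nonresonant. Put $g=\log|G|$ and $h_k=g(\omega_k)/\delta$.

**Lemma 3.1.** *A mode of degree $m$ and frequency $\omega$ satisfies*
$$g(\omega)\le\delta(\langle m\rangle+1). \tag{8}$$
*For nonresonant modes, one may subtract $c_0\min(1,|\omega|)$ from the right side, where $c_0>0$ is absolute. For fixed $P$ and $K$, we have $h_k=m_k+1+O(\delta)$.*

*Proof.* We have $g(\omega)=\frac12\log\frac{1+3\omega^2}{1-\omega^2+4\omega^4}$. This even function vanishes at $0$ and $\pm1$, is negative for $|\omega|>1$, and tends to $-\infty$. Differentiation gives
$$1+g'(\omega)=\frac{(1-\omega)^2\,[\,4\omega^2(3\omega^2+3\omega+1)+(3\omega+1)^2\,]}{(1+3\omega^2)(1-\omega^2+4\omega^4)}.$$
Hence $g'(\mp1)=\pm1$, and $|g'|<1$ elsewhere. This proves the estimate for $h_k$. It also gives $g(\omega)\le\operatorname{dist}(\omega,\mathbb Z)$ for $|\omega|\le1$, with an extra constant factor less than 1 for $|\omega|\le3/4$.

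It remains to show that $\operatorname{dist}(\omega,\mathbb Z)\le\delta(\langle m\rangle+1)$ when $|\omega|<1$. Write $\omega=a+(m-a)\delta$, where $a=m-nP$. If $|a|\le1$, the distance is at most $\min(\frac12,\delta(|m|+1))$. If $|a|\ge2$, then $|m|\delta\ge1-2\delta\ge\frac12$. Since $L\delta\ge1$, the claim follows in both cases. ∎

From now on, $\delta$ is small enough that $h_k\ge m_k+3/4$.

**Proposition 3.2.** *Fix $B_0>0$, and let $\delta$ be sufficiently small in terms of $P,K,B_0$. Suppose $N\ge1$, $|\beta_k|\le B_0\delta$, and an agent has deviation*
$$\eta_0=2\operatorname{Re}\sum_k\beta_kG(\omega_k)^{-N}e^{i\omega_kt}+d,\qquad \|d\|_{\delta N}\le\delta^2e^{-\delta N}.$$
*Then Lemma 2.1 applies successively to $N$ standard followers behind it. For some real constant $\chi$, their turning centers satisfy*
$$Z_N-Z_0=-e^{i\chi}\sum_k\frac{\omega_k\beta_k}{k\nu}\big(1+O(e^{-\delta N})\big)e^{ik\nu t}+O(\delta).$$
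*The implied constants depend only on $P,K,B_0$.*

*Proof.* Let $\sigma_j=\delta(N-j)$. For sequences $f=(f_j)_{0\le j<N}$, define
$$|||f|||_s=\sum_{m,n}\max_j\ e^{\sigma_j(\langle m\rangle+s)}\,|f_{j;m,n}|.$$
These norms increase with $s$, and $|||ff'|||_{s+s'}\le|||f|||_s\,|||f'|||_{s'}$.

Put $\eta_j^\circ=G^j(\eta_0-d)$ and $x_j^\circ=V\eta^\circ_j$. By (4), the chain equations are
$$x_j=x^\circ_j+VG^jd+y_j,\qquad y=\mathcal KQ(x),\qquad (\mathcal Kf)_j=Rf_j+V\sum_{j'<j}G^{j-1-j'}\mathbf e_1^TRf_{j'} .$$
The sequence $x^\circ$ contains only resonant modes. Lemma 3.1 gives $|||x^\circ|||_{3/4}=O(\delta)$ and $|||(VG^jd)_j|||_{3/4}=O(\delta^2)$.

On a single mode, the norm of $\mathcal K$ for $|||\cdot|||_{3/2}$ is at most
$$C+C|V(\omega)|\sum_{j\ge0}e^{j[g(\omega)-\delta(\langle m\rangle+3/2)]}.$$
By Lemma 3.1 and (5), this is $O(1/\delta)$ on resonant modes and $O(1)$ on the others.

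Let $Y_{\rm r}$ and $Y_{\rm n}$ be the $|||\cdot|||_{3/2}$ norms of the resonant and nonresonant parts of $y$. Suppose both are at most $\delta$, and denote by primes their values after applying $y\mapsto\mathcal KQ(x)$. Every resonant quadratic term contains a nonresonant factor, so
$$Y_{\rm n}'\le C\delta^2,\qquad Y_{\rm r}'\le C\delta^{-1}\big[\delta(\delta^2+Y_{\rm n})+\delta^3\big].$$
The map therefore preserves a set $\{Y_{\rm n}\le C_1\delta^2,\ Y_{\rm r}\le C_2\delta^2\}$. For the difference of two elements of this set, the same estimates give
$$Y_{\rm n}'\le C\delta(Y_{\rm r}+Y_{\rm n}),\qquad Y_{\rm r}'\le C(Y_{\rm n}+\delta Y_{\rm r}).$$
Thus the map contracts the norm $Y_{\rm r}+\delta^{-1/2}Y_{\rm n}$. Its fixed point satisfies, uniformly in $t$,
$$x_j=O(\delta e^{-3\sigma_j/4}),\qquad x_j-x_j^\circ=O(\delta^2e^{-3\sigma_j/4}).$$

Since $\sum_je^{-3\sigma_j/4}=O(1/\delta)$, summing $\eta_{j+1}-\eta_j=\vartheta_j$ gives $\eta_j=\eta_j^\circ+O(\delta)=O(\delta)$. In particular, these are the solutions of Lemma 2.1.

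By (7), $Z_{j+1}-Z_j$ differs by $O(\delta^2e^{-3\sigma_j/4})$ from the corresponding increment of the linearized chain with deviations $\eta_j^\circ$. These errors sum to $O(\delta)$. The linearized increments have no constant term. By the first identity in (7), they are therefore the successive differences of
$$Z_j^\circ=-e^{i(\chi_0-j\pi/3)}\int\dot\eta^\circ_j\,e^{it}\,dt,$$
where the primitive has no constant term. The mode $e^{i\omega_kt}$ contributes the factor $\omega_k/(k\nu)$ to this primitive, and the conjugate modes contribute $O(\delta)$ in total. Telescoping, with $|G(\omega_k)|^{-N}\le e^{-\delta N}$, completes the proof. ∎

### B. Right-Angle Pursuit of a Circling Target

We now produce the input that Proposition 3.2 requires. Let a target move as $e^{ipt}/p$ with $p>2$, and let its pursuer have $\alpha=\pi/2$. With $s=1+\sin\theta$, the conserved quantity of [10] is $E=\rho s-p\rho^2/2$.

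On the level $E=-b^2/(2p)$ with $b>0$, we have $p\rho=s+\sqrt{s^2+b^2}$ and $\dot\theta=-\sqrt{s^2+b^2}/\rho$. The shape has period
$$\frac1p\int_0^{2\pi}\Big(1+\frac{s}{\sqrt{s^2+b^2}}\Big)\,d\theta. \tag{9}$$
This has negative derivative in $b$ and decreases from $4\pi/p$ to $2\pi/p$. So exactly one level has frequency $\Omega=p-1$, and on it the pursuer's mean turning rate is $p-\Omega=1$. We call this solution, started at $\theta(0)=-\pi/2$, the *$p$-rotor*.

For large $p$, (9) gives $b=p+O(1)$ and $\rho=1+O(1/p)$. The turning rate is bounded and has period $O(1/p)$, so the deviation is $O(1/p)$. The rotor's position is therefore $e^{it}(1+\xi)$, with $\xi=O(1/p)$ and $\xi(0)$ real.

We continue this solution to complex time. Put $u=e^{i\Omega t}/p$ and $\tilde f(t)=\overline{f(\bar t)}$. Let primes denote $d/du$, and let $[u^m]f$ denote a Laurent coefficient. With $w=1+\xi-u$ and $\tilde w=1+\tilde\xi-p^{-2}/u$, equation (2) reads
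$$\Omega u\,\xi'=(w/\tilde w)^{1/2}-1-\xi,\qquad \Omega u\,\tilde\xi'=1+\tilde\xi-(\tilde w/w)^{1/2}. \tag{10}$$

**Lemma 3.3.** *For large $p$, there is a real $u_0=1+O(1/p)$ such that $\xi$ and $\tilde\xi$ are holomorphic and $O(1/p)$ on*
$$\mathcal A=\{1/(3p)<|u|<u_0\}.$$
*On $\mathcal A$ we have $w=(u_0-u)(1+O(1/p))$. Both $w/(u_0-u)$ and $\tilde w$ have nonzero limits as $u\to u_0$.*

*Proof.* Continue along rays from $|u|=1/p$, as long as $|\xi|,|\tilde\xi|<1/4$, $1/(3p)<|u|<2$ and $w\ne0$.

For $|u|\le1/2$, the right sides of (10) are $O(|\xi|+|\tilde\xi|+|u|)$. Gronwall's inequality gives $\xi,\tilde\xi=O(1/p)$. For $|u|\ge1/2$,
$$\xi'=O(1/p),\qquad w'=-1+O(1/p),\qquad \tilde\xi'=O(|w|^{-1/2}/p).$$
The middle estimate bounds the integral of $|w|^{-1/2}$ along each ray. So $\xi,\tilde\xi=O(1/p)$ here also, and continuation can fail only where $w$ vanishes.

On the positive ray the solution is real, and $w$ reaches zero at some $u_0=1+O(1/p)$. Suppose the solution is holomorphic out to radius $r\le u_0$. Integrate $w'$ from $u_0$ to $|u|$, and then along the shorter circular arc to $u$. This path has length $O(|u_0-u|)$, so $w=(u_0-u)(1+O(1/p))$. Hence continuation cannot fail at a radius $r<u_0$.

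Finally, the derivative bounds show that $\xi$, $\tilde\xi$ and then $w'$ have limits at $u_0$. ∎

**Lemma 3.4.** *For large $p$, place any number of standard followers behind the $p$-rotor, and let $\eta_j$ be the mean-zero deviation of follower $j\ge1$. Then $\sup_{\mathcal A}|\eta_j|\le(C/p)^j$. For each $m\ge1$ there is $c_m>0$ such that, if $p$ is large in terms of $m$,*
$$|[u^m]\eta_j|\ge(c_m/p)^j\qquad\text{for all }j\ge1.$$

*Proof.* Write the first follower's position as $e^{i(t-\pi/3)}(1+\xi_1)$. Equation (2) gives
$$\dot\xi_1=i\big[(w_1/\tilde w_1)^{1/2}-1-\xi_1\big],\qquad w_1=1-i(e^{i\pi/6}\xi-e^{-i\pi/6}\xi_1),$$
together with the conjugate equation. The linear part in $(\xi_1,\tilde\xi_1)$ is similar to $A$. The contraction principle gives a periodic solution of size $O(1/p)$ on $\mathcal A$, and by uniqueness it is the solution of Lemma 2.1.

Its time derivative is $O(1/p)$, so it is constant up to $O(p^{-2})$. Modulo constants,
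$$\eta_1=\frac1{2i}\log\frac{w_1}{\tilde w_1}=-\tfrac12\big(e^{i\pi/6}\xi+e^{-i\pi/6}\tilde\xi\big)+O(p^{-2}).$$
The upper bound now follows from (6).

Taking coefficients in (10) on $|u|=1/2$ gives
$$m\Omega[u^m]\xi=[u^m](1-u)^{1/2}+O_m(1/p),\qquad m\Omega[u^m]\tilde\xi=-[u^m](1-u)^{-1/2}+O_m(1/p).$$
Both leading terms are negative. Hence $\operatorname{Re}[u^m]\eta_1$ is at least a positive multiple of $1/p$, and so is $|G(m\Omega)|$. By (6),
$$\big|G(m\Omega)^{1-j}[u^m]\eta_j-[u^m]\eta_1\big|\le\sum_{j'\ge1}(C_mp)^{j'}(C/p)^{2j'}/p=O_m(p^{-2}).$$
This proves the lower bound. ∎

### C. Shaping the Harmonics

Followers with suitable acute angles can give prescribed small values to selected harmonics. For $\zeta=\sum\zeta_me^{im\Omega t}$, put
$$|\zeta|_\sigma=\sum|\zeta_m|\,e^{|m|+\sigma\langle m\rangle}.$$
Cauchy's estimate gives $|\zeta|_0\le C\sup_{\mathcal A}|\zeta|$.

**Proposition 3.5.** *Let $\delta$ be sufficiently small in terms of $P,K$. Let $p$ be sufficiently large in terms of $P,K,\delta,L$, and put $\Omega=p-1$. Fix positive numbers $r_1,\dots,r_K$. For all large $\sigma$, and all complex $b_k$ with $|b_k|=r_ke^{-\sigma h_k}$, there is a finite chain of followers behind the $p$-rotor whose last agent has deviation*
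$$\zeta=2\operatorname{Re}\sum_kb_k'e^{im_k\Omega t}+\zeta^{\rm rest},\qquad |b'_k/b_k-1|\le\delta,\qquad |\zeta^{\rm rest}|_\sigma=o(e^{-\sigma})$$
*as $\sigma\to\infty$. The distance of this agent from the origin is bounded by an absolute constant.*

*Proof.* **Step 1: attenuation rates.** For $b>0$, let $\varphi_b(m)=\frac12\log(1+m^2/b^2)$. Let $\mathcal C\subset\mathbb R^L$ be the convex cone generated by the vectors $(\varphi_b(m))_{1\le m\le L}$. These vectors span $\mathbb R^L$, because their coordinates have distinct singularities at $b=\pm im$.

There is a real rational function $q(s)=\Pi(s)/(1+s)^{m_K+1}$ such that:

- $q(m_k)=h_k-m_k-1$ for each $k$;
- $q$ vanishes at the other integers in $[0,m_K]$;
- $q\ge0$ on $[m_K+1,\infty)$.

To obtain $\Pi$, add $C\delta\,s(s-1)\cdots(s-m_K)$ to the Lagrange interpolant, with $C=C(P,K)$ large. The coefficients of $\Pi$ are $O(\delta)$. So $|q'|<1$ on $\operatorname{Re}s\ge0$ for small $\delta$, independently of $L$.

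Integrating Poisson's formula for $1+q'$ from $0$ to $m$ gives
$$m+q(m)=\frac2\pi\int_0^\infty\varphi_b(m)\operatorname{Re}\big(1+q'(ib)\big)\,db .$$
The density is positive and the vectors span, so $(m+q(m))_m$ is interior to $\mathcal C$. Also, $(1,\dots,1)=\lim_{b\to0}\varphi_b/\log(1/b)$ lies in $\overline{\mathcal C}$. The interior of $\mathcal C$ therefore contains a vector $h$ with
$$h(m_k)=h_k,\qquad h(m)>m+1\quad\text{for the other } m\le L. \tag{11}$$

By (5), $-\log|G_{2\Omega b}(m\Omega)|\to\varphi_b(m)$ as $p\to\infty$. An interior point of $\mathcal C$ is interior to the cone of finitely many generators. So for large $p$, the vector $h$ is interior to the cone generated by $(-\log|G_c(m\Omega)|)_{m\le L}$, $c>0$.

**Step 2: a tunable block.** We have
$$\partial_c\log G_c(\omega)=\frac1{c-i/\omega}-\frac1{c+i(2\omega-1/\omega)}.$$
For $\omega=m_k\Omega>1$, these poles and their conjugates are all distinct. Hence the vectors $(\partial_c\log G_c(m_k\Omega))_k$ span $\mathbb C^K$ over $\mathbb R$.

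Since $h$ is an interior point, we can write it as a finite combination with positive weights $a_j$ and parameters $c_j$ that include such a spanning set. The map
$$(c_j)\mapsto\Big(\sum_ja_j\log G_{c_j}(m_k\Omega)\Big)_k\in\mathbb C^K \tag{12}$$
is then a submersion. Replace the $a_j$ by nearby rationals $n_j/\lambda$, and adjust the $c_j$ so that (11) still holds.

A *block* consists of $n_j$ followers with $\cot\alpha=c_j$, for each $j$. Its linearization multiplies harmonic $m$ by a number $\gamma_m$ with $|\gamma_m|=e^{-\lambda h(m)}$. This defines $h(m)$ for all $m\ge1$. It increases with $m$, because $|G_c|$ decreases on $[1,\infty)$. Therefore, for some $\epsilon_1\in(0,1/4)$,
$$|h(m_k)-m_k-1|\le\tfrac14,\qquad h(m)\ge\langle m\rangle+1+\epsilon_1\quad\text{for the other } m\ge1, \tag{13}$$
and these inequalities persist under small changes of the $c_j$.

**Step 3: nonlinear terms.** Feed a mean-zero signal $\zeta^{(0)}$, with $\epsilon=|\zeta^{(0)}|_0$ small, into repeated blocks. Remove the mean after each block. By Lemma 2.1 and (13),
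$$|\zeta^{(j+1)}|_{\lambda(j+1)}\le e^{-3\lambda/4}|\zeta^{(j)}|_{\lambda j}+C|\zeta^{(j)}|_{\lambda j}^2,$$
where $C$ is independent of $j$ and $\epsilon$. It follows that $|\zeta^{(j)}|_{\lambda j}\le2\epsilon e^{-3\lambda j/4}$.

The nonlinear term at step $j$ is thus $O(\epsilon^2e^{-3\lambda j/2})$ in $|\cdot|_{\lambda(j+1)}$. Variation of constants and (13) give
$$\zeta^{(n)}_{m_k}=\gamma_{m_k}^n\big(\zeta^{(0)}_{m_k}+O(\epsilon^2)\big).$$
They also show that the harmonics other than $\pm m_k$ have total norm $O(e^{-\lambda(1+\epsilon_1)n})$ in $|\cdot|_{\lambda n}$.

Take $\zeta^{(0)}=\eta_j$ from Lemma 3.4. For large $p$, both $\epsilon$ and $\epsilon^2/|\zeta^{(0)}_{m_k}|$ tend to zero as $j\to\infty$. Fix $j$ so that the relative errors above are at most $\delta$.

Now take $n=\lceil\sigma/\lambda\rceil$ blocks. The numbers $b_k/(\gamma_{m_k}^n\zeta^{(0)}_{m_k})$ have bounded principal logarithms. Since (12) is a submersion, a change of size $O(1/n)$ in the $c_j$ makes all these numbers equal to 1. This gives the required deviation.

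By (7), the turning center moves by $O(1/p)$ in total along the standard followers, and by at most $C\epsilon$ along the blocks. We may choose $j$ so that $C\epsilon\le1$. ∎

### D. Frequency Conversion by a Second Right Angle

A rotor mixes an incoming frequency with multiples of its own. We must show that the conversion coefficients do not vanish.

**Proposition 3.6.** *Let $p$ exceed an absolute constant, let $\Omega=p-1$, and let $3/4\le|\omega|<1$. Linearize about the $p$-rotor and its standard followers. Perturb the heading of the rotor's target by $e^{i(\omega-n\Omega)t}$, where $n\ge1$. There is a unique response in shape variables that equals $e^{i\omega t}$ times a $2\pi/\Omega$-periodic function. The heading of follower $j$ responds by*
$$G(\omega)^je^{i\omega t}\big(S_n+O(2^{-j})\big).$$
*The error is measured by the sum of the absolute values of its Fourier coefficients, with a constant that may depend on $p,\omega,n$. For fixed $p$ and $\omega$, the number $S_n$ is nonzero for all sufficiently large $n$.*

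*Proof.* **Step 1: the followers.** Number the rotor 0. Write the headings as $t+\chi_j+\pi/2+\eta_j$, with $\chi_0=0$. Denote variations by hats. The linearization of (2) for a standard follower is
$$\dot{\hat z}_j=ie^{i\phi_j}\hat\phi_j,\qquad \hat\phi_j=\rho_j^{-1}\operatorname{Im}\big[e^{-i(\phi_j+\pi/6)}(\hat z_{j-1}-\hat z_j)\big]. \tag{14}$$
Complexify the pair consisting of $e^{-i(t+\chi_j)}\hat z_j$ and its conjugate, and write it as $e^{i\omega t}X_j$ with $X_j$ periodic.

By Lemma 3.4 and its proof, the coefficients of (14) in these variables are holomorphic on $\mathcal A$. They lie within $O(4^{-j}/p)$ of their values at a circling equilibrium. Solving the stable equation for $X_j$ gives
$$X_j=(\mathcal M+\mathcal E_j)X_{j-1},\qquad \|\mathcal E_j\|=O(4^{-j}/p).$$
This holds for absolutely convergent Fourier series, and uniformly in $L^1$ of every circle $|u|=r$ in $\mathcal A$.

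The operator $\mathcal M$ has constant coefficients. On functions of mean zero its norm is $O(1/p)$, as in (6). By (14), it acts on constants as a rank-one matrix $\mathbf v\Lambda^0$, where $\Lambda^0=(e^{i\pi/6},e^{-i\pi/6})$.

Since $\omega\ne\pm1$, the displacement $e^{i\omega t}\mathbf v$ is not a translation, so its heading variation is nonzero. The next follower multiplies that variation by $G(\omega)$. Hence $\Lambda^0\mathbf v=G(\omega)$.

As $|G(\omega)|\ge1$, the operator $\mathcal M/G(\omega)$ is a uniformly bounded projection on constants and has norm $O(1/p)$ on functions of mean zero. Variation of constants shows that $G(\omega)^{-j}X_j$ converges, at rate $O(2^{-j})$, to
$$G(\omega)^{-1}\,\mathbf v\,\operatorname{mean}(\Lambda X_0).$$
By $L^1$ duality, the row vector $\Lambda$ equals $\Lambda^0+O(1/p)$ on every circle. All the operators preserve holomorphy, so the Laurent coefficients of $\Lambda$ do not depend on the circle. Thus $\Lambda$ is holomorphic on $\mathcal A$. The stated asymptotic formula follows, and $S_n$ is a nonzero multiple of $\operatorname{mean}(\Lambda X_0)$.

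**Step 2: the rotor.** Put $\omega'=\omega-n\Omega$. Integrating the target's velocity gives its displacement in the same variables:
$$U=\Big(\frac{i(pu)^{1-n}}{\omega'+p},\ \frac{i(pu)^{-1-n}}{\omega'-p}\Big)^T.$$
Linearizing (10) gives $\dot X_0+(i\omega-\Sigma-B)X_0=-BU$, where
$$\Sigma=\operatorname{diag}(-i,i),\qquad B=\frac i2\begin{pmatrix}(w/\tilde w)^{1/2}\\(\tilde w/w)^{1/2}\end{pmatrix}\begin{pmatrix}1/w&-1/\tilde w\end{pmatrix}.$$
For real $t$, the matrix $\Sigma+B$ is within $O(1/p)$ of the nilpotent matrix $\frac i2\left(\begin{smallmatrix}-1&-1\\1&1\end{smallmatrix}\right)$. So this equation has a unique periodic solution. The same is true of the adjoint equation
$$-\dot\psi+\psi(i\omega-\Sigma-B)=\Lambda .$$
Integration by parts gives
$$\operatorname{mean}(\Lambda X_0)=-\operatorname{mean}(\psi BU). \tag{15}$$
For real $t$, inverting the constant matrix gives $\psi=O(1)$ and
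$$i\omega\psi_2=e^{-i\pi/6}+\frac1{2i\omega}+O(1/p).$$
The leading expression has real part $\sqrt3/2$, so $\psi_2$ is bounded away from zero.

**Step 3: the complex singularity.** Continue $\psi$ outward along rays in $\mathcal A$. Up to $|u|=1/2$ it changes by $O(p^{-1}\log p)$. Beyond that circle, put $d=|u_0-u|$. Lemma 3.3 gives
$$|\psi_1'|\le\frac Cp\big(1+d^{-1/2}|\psi_1|+d^{-3/2}|\psi_2|\big),\qquad |\psi_2'|\le\frac Cp\big(1+d^{1/2}|\psi_1|+d^{-1/2}|\psi_2|\big).$$
Along a ray, $d$ is comparable to $u_0-|u|+|\arg u|$. Let $Y$ be the supremum of $d^{1/2}|\psi_1|+|\psi_2|$ on an initial segment of the ray. Integration gives $Y\le C+C(1+Y)/p$, and hence $Y=O(1)$.

It follows that $\psi_2'=O(d^{-1/2}/p)$. For large $p$, the function $\psi_2$ therefore has a nonzero limit at $u_0$. Consequently, for some $K_0\ne0$,
$$(\psi B)_1=(K_0+o(1))(u_0-u)^{-3/2},\qquad (\psi B)_2=O(d^{-1/2})\qquad(u\to u_0).$$
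Both functions are bounded outside any neighborhood of $u_0$.

On the circle $|u|=u_0(1-1/n)$, the integrals of $d^{-3/2}$ and $d^{-1/2}$ are $O(\sqrt n)$ and $O(1)$. The binomial series and Cauchy's estimate now give, for some $K_1\neq0$,
$$[u^n](\psi B)_1=(K_1+o(1))\sqrt n\,u_0^{-n},\qquad [u^n](\psi B)_2=O(u_0^{-n}).$$
In (15), the first component of $U$ selects $[u^{n-1}](\psi B)_1$, and the second selects $[u^{n+1}](\psi B)_2$. The first contribution dominates by a factor of order $\sqrt n$. Hence $S_n\ne0$ for large $n$. ∎

To pass from the linear response to an exact solution, we use the KAM theorem. For $a>0$, let
$$\Delta_a=\{\varrho:\ |k\varrho-k'|\ge a/k^2\text{ for all integers }k\ge1\text{ and }k'\}.$$

**Theorem 3.7 (Kolmogorov–Arnold–Moser).** *Let $H_0(J)$ be real analytic with $H_0''(J_0)\ne0$. Fix $a>0$ and a complex neighborhood of $\{J_0\}\times\mathbb T^2$. There is an interval $\mathcal I$ around $H_0'(J_0)$ with the following property. If $f(J,\varphi,\tau)$ is real analytic and sufficiently small on that neighborhood, then for each $\varrho\in\Delta_a\cap\mathcal I$, the Hamiltonian $H_0+f$ with time $\tau$ has an invariant torus with frequencies $(\varrho,1)$.*

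*Its embedding $W_{f,\varrho}(\varphi,\tau)$ is locally unique once its angular displacement is normalized to have mean zero. The embedding is holomorphic on a fixed strip and depends analytically on $f$. As $f\to0$, the difference $W_{f,\varrho}-W_{0,\varrho}$ tends to zero in the Lipschitz norm in $(\varphi,\tau,\varrho)$.*

Existence and Lipschitz dependence are in [16], with a correction in [17]. Uniqueness is in [18], and analytic dependence is in [19]. The time-periodic case reduces to the autonomous nondegenerate case by passing to $\exp(H_0+f+J')$, where $J'$ is conjugate to $\tau$.

Return to the notation of Section III-A. For a positive integer $l$, set
$$p_2=\Omega_2+1,\qquad \Omega_0=1-l\Omega_2,\qquad \tau=\Omega_0t,\qquad \varrho_0=-\Omega_2/\Omega_0 .$$
Almost every real number is a density point of some $\Delta_a$. So for almost every $\delta$, this holds for $\varrho_0$ for every $l$. We use only such $\delta$. Note that $e^{im\tau}=e_{m,ml}$ has degree $m$.

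**Lemma 3.8.** *Let a target have heading $p_2t+\chi+\zeta$, where $\zeta=\sum\zeta_me^{im\tau}$. There is a constant $C$, independent of $\sigma\ge0$, with the following property. If $|\zeta|_\sigma\le1/C$, the $p_2$-rotor continues to a solution with quasi-periodic shape and deviation $\mathcal R(\zeta)$, and*
$$\|D\mathcal R(0)\zeta\|_\sigma\le C|\zeta|_\sigma,\qquad \|\mathcal R(\zeta)-\mathcal R(0)-D\mathcal R(0)\zeta\|_\sigma\le C|\zeta|_\sigma^2 .$$
*The map $D\mathcal R(0)$ preserves degree.*

*Proof.* In the variables $\Theta=\theta+\zeta$ and $I=\rho^2/2$, the equations are Hamiltonian, with
$$H=\sqrt{2I}\,\big(1+\sin(\Theta-\zeta)\big)-p_2I .$$
The pursuer's heading is $p_2t+\Theta$ plus a constant. By (9), the system with $\zeta=0$ satisfies $H_0''\ne0$ in action–angle variables.

Apply Theorem 3.7 at $\varrho_0$, on a neighborhood with $|\operatorname{Im}\tau|<1/2$. This makes $\mathcal R$ analytic from $|\cdot|_0$ to $\|\cdot\|_0$, so its $n$-linear Taylor term has norm at most $C^n$.

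By uniqueness, $\mathcal R$ commutes with shifts of $\tau$ on the torus. Its $n$-linear term therefore sends any $n$ harmonics to a function whose degree is the sum of their degrees. Expanding in harmonics and using the subadditivity of $\langle\cdot\rangle$ gives the same bound $C^n$ for every $\sigma$. ∎

### E. Tracing a Prescribed Curve

The four parts can now be joined.

**Theorem 3.9.** *Consider a CB pursuit cycle that admits a counter-clockwise circling equilibrium. Let $F$ be continuous on the closed unit disc and holomorphic in its interior, and let $\varepsilon>0$. Then there exist:*

- *a finite branch with two bearing angles equal to $\pi/2$ and all others in $(0,\pi/2)$;*
- *a number $\nu>0$;*
- *a solution on the CB manifold, defined for all real $t$, in which the cycle is on a circling equilibrium of suitable radius centered at $F(0)$;*

*such that the last agent satisfies*
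$$|z(t)-F(e^{i\nu t})|<\varepsilon\qquad\text{for all }t\in\mathbb R .$$

*Proof.* By translation and polynomial approximation, we may assume that $F(s)=\sum_{k=1}^Ka_ks^k$ with every $a_k\neq0$. For each $M\ge1$, we construct a solution with
$$|z(t)-e^{i\chi}MF(e^{i\nu t})|\le C_0, \tag{16}$$
where $C_0$ is absolute. Taking $M>C_0/\varepsilon$, rotating, and rescaling by $M$ then proves the theorem.

**Step 1: parameters.** Fix an integer $P$ larger than the absolute thresholds for $p$ in Lemmas 3.3 and 3.4 and Proposition 3.6. Put
$$\beta_k=-Ma_kk\nu/\omega_k,\qquad B_0=3MKP\max_k|a_k|.$$
Choose $\delta$ as in Section III-D, and small enough for Propositions 3.2 and 3.5. Require also that $M\delta\sum|a_k|\le1$, and that the $O(\delta)$ error in Proposition 3.2 is at most 1. Fix $L$.

Next choose $l$ so large that Proposition 3.5 applies with $p=p_1:=1+|\Omega_0|/p_2$. Observe that
$$m_k\Omega_0=\omega_k-(lm_k-k)\Omega_2 .$$
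Let $S^{(k)}$ be the coefficient of Proposition 3.6 for $p=p_2$, $\omega=\omega_k$ and $n=lm_k-k$. By increasing $l$, we make every $S^{(k)}$ nonzero.

Finally, let $N\to\infty$ and put $\sigma_j=\delta(N-j)$. In Steps 2 and 3, constants may depend on all the parameters except $N$.

**Step 2: the first rotor and the shaping chain.** Scale the cycle so that agent 1 moves as $e^{ip_1t}/p_1$. Attach the $p_1$-rotor, followed by the chain of Proposition 3.5 with
$$\sigma=\sigma_0,\qquad \bar b_k=\frac{\beta_k}{S^{(k)}G(\omega_k)^N}.$$
Rescale this whole configuration by $p_2$. Its last agent then has heading $p_2t+\chi+\zeta^\circ+\zeta^{\rm rest}$, where
$$\zeta^\circ=2\operatorname{Re}\sum_k\frac{\beta_k'\,e^{im_k\tau}}{S^{(k)}G(\omega_k)^N},\qquad |\beta_k'/\beta_k-1|\le\delta,\qquad |\zeta^{\rm rest}|_{\sigma_0}=o(e^{-\sigma_0}).$$
Since $h_k\ge m_k+3/4$, we have $|\zeta^\circ|_{\sigma_0}=O(e^{-3\sigma_0/4})$.

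**Step 3: the second rotor.** Attach the rotor of Lemma 3.8, followed by $N$ standard followers. Write their mean-zero deviations as
$$\eta_j=\eta_j^0+\ell_j+d_j,$$
with $j=0$ for the rotor. Here $\eta^0_j$ is the deviation for $\zeta=0$, and $\ell_j$ is the linear response to $\zeta^\circ$.

The function $\eta_j^0$ has degree zero and norm $O(2^{-j}/P)$, with an absolute constant. Proposition 3.6 gives
$$\ell_j=2\operatorname{Re}\sum_k\beta_k'G(\omega_k)^{j-N}e^{i\omega_kt}\big(1+O(2^{-j})\big),$$
where the factors in parentheses have degree zero. In particular, $\|\ell_j\|_{\sigma_j}=O(e^{-3\sigma_j/4})$.

Put $D_j=e^{\sigma_j}\|d_j\|_{\sigma_j}$ and $j_0=\lfloor N/2\rfloor$. Lemma 3.8 gives $D_0=o(1)$. Expand $T$ about $\eta_j^0$, using $DT(\eta^0_j)=G+O(2^{-j})$ and (8). As long as $j<j_0$ and $D_j\le1$, this gives
$$D_{j+1}\le(1+C2^{-j})D_j+Ce^{-\sigma_j/2}.$$
Hence $D_j=o(1)$ uniformly for $j\le j_0$, and Lemma 2.1 applies at each of these steps. Since $2^{-j_0}=o(e^{-\sigma_{j_0}})$,
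$$\eta_{j_0}=2\operatorname{Re}\sum_k\beta'_kG(\omega_k)^{j_0-N}e^{i\omega_kt}+d,\qquad \|d\|_{\sigma_{j_0}}=o(e^{-\sigma_{j_0}}).$$

**Step 4: amplification.** The second rotor's target stays within an absolute distance of the origin, and so does the rotor itself. Also, $\sum_{j<j_0}\|\eta_j\|_0=O(1/P)+o(1)$. By (7), $Z_{j_0}$ is therefore bounded by an absolute constant for large $N$.

For large $N$, Proposition 3.2 applies to the remaining $N-j_0$ followers, with the coefficients $\beta_k'$. By the choice of $\beta_k$ and $\delta$, the difference $Z_N-e^{i\chi}MF(e^{i\nu t})$ is bounded by an absolute constant. Since $|z-Z_N|=1$, this proves (16). ∎

**Corollary 3.10.** *For any cycle as in Theorem 3.9, a suitable branch and initial state make the last agent do either of the following, with arbitrarily small position error:*

*(a) travel around a given Jordan curve once in each period of some fixed length, for all time;*

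*(b) follow a given continuous path $\Gamma:[0,1]\to\mathbb C$, with its parametrization rescaled linearly in time, during a given fraction $q\in(0,1)$ of each period.*

*Proof.* For (a), let $F$ be a Riemann map onto the interior of the curve. By Carathéodory's theorem [20], it extends continuously to the closed disc and maps the circle homeomorphically onto the curve.

For (b), Mergelyan's theorem [21] says that continuous functions on a proper closed arc of the circle are uniform limits of polynomials. Choose a polynomial with $F(e^{2\pi iqs})$ uniformly close to $\Gamma(s)$. ∎

**Remark 3.11.** The branch does not influence the cycle, and every agent uses the unmodified CB law. The curve is encoded entirely in the bearing angles and the initial state.

## IV. Stability Analysis for a Two-Agent Cycle

Let the cycle be a mutual pursuit pair with $\alpha_1\in(0,\pi)$ and $\alpha_1+\alpha_2=\pi$. We now allow all initial positions and headings to vary, so solutions need not lie on the CB manifold.

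The shape of the solution constructed in Theorem 3.9 is a continuous function of the two rotor phases, and the shapes of the rotors determine those phases. The closure of the orbit in shape space is therefore an embedded two-torus $\mathcal T$.

**Theorem 4.1.** *For such a cycle and any positive gains, the torus $\mathcal T$ (constructed with $N$ sufficiently large) is Lyapunov stable for the full shape dynamics (1).*

*Consequently, for each $T_1>0$, all solutions that start sufficiently near the constructed state exist for $t\ge0$ and have the following property. For every $t_0\ge0$, there are a rigid motion $\mathcal S$ and a phase $s$ such that*
$$|z(t)-\mathcal S F(e^{i(\nu t+s)})|<2\varepsilon\qquad(t_0\le t\le t_0+T_1).$$

*Proof.* Here $o(1)$ refers to the limit in which the initial distance from $\mathcal T$ tends to zero. Call a term *transient* if it is bounded by $o(1)e^{-ct}$ for a fixed $c>0$.

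**Step 1: agents ahead of the second rotor.** By (1), every error $\kappa-\alpha$ is transient. The separation in the cycle has derivative $-\cos\kappa_1-\cos\kappa_2$, which is transient too. So agent 1 turns at a nearby constant rate, up to a transient.

Use action–angle variables for the first rotor at this limiting rate. The derivative of the action is transient. Integrating the action and angle equations shows that the rotor differs by a transient from a nearby periodic solution.

Equation (3) is a contraction near each follower's reference solution. By induction along the chain, each follower therefore differs by a transient from a nearby periodic response. Thus the second rotor's target turns at the rate $p'+\dot\zeta'$, up to a transient. The number $p'$, the frequency of $\zeta'$, and $\zeta'$ as a function of its phase are all within $o(1)$ of their reference values.

These periodic solutions solve an analytic differential equation, and the reference solution extends to $|\operatorname{Im}\tau|<1$. By continuous dependence, $\zeta'-\zeta=o(1)$ on $|\operatorname{Im}\tau|\le1/2$ as well.

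**Step 2: the second rotor.** Up to a transient, this agent obeys a Hamiltonian $H_0+f'$ with $f'=f+o(1)$. Theorem 3.7 supplies invariant tori $W_{f',\varrho}$ for $\varrho\in\Delta_a\cap\mathcal I$.

Since $f\to0$ as $N\to\infty$, we can extend $W_{f',\varrho}-W_{0,\varrho}$ to all $\varrho\in\mathcal I$ with a small Lipschitz constant. This gives uniformly bi-Lipschitz coordinates $(\varphi,\tau,\varrho)$. Each level with $\varrho\in\Delta_a$ is invariant, and hence so is each gap between such levels. Therefore
$$\Psi=\int_{\varrho_0}^{\varrho}\mathbf 1_{\Delta_a}(s)\,ds$$
is a first integral of $H_0+f'$, with a uniformly bounded Lipschitz constant.

Along the actual solution, $\dot\Psi$ is transient almost everywhere. Initially $\Psi=o(1)$, because $W_{f',\varrho_0}$ is close to $W_{f,\varrho_0}$. So $\Psi$ remains $o(1)$. Since $\varrho_0$ is a density point of $\Delta_a$, we obtain $\varrho-\varrho_0=o(1)$ for all $t\ge0$. The agents up to and including this rotor thus stay within $o(1)$ of the projection of $\mathcal T$.

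**Step 3: the remaining followers.** We argue by induction along the chain. On any time interval of fixed length, the preceding agents follow an orbit of $\mathcal T$ up to $o(1)$. On $\mathcal T$, the next follower's shape is a continuous function of their shapes.

Choose the interval length so that contraction in (3) halves that follower's error, up to $o(1)$. Iterating over consecutive intervals keeps the error $o(1)$ for all time. This proves Lyapunov stability, and it also keeps every $\rho$ bounded away from zero.

Finally, the reference orbit is dense in $\mathcal T$. At any time $t_0$, the perturbed state is therefore close to a rigid image of a reference state. Continuous dependence over a time $T_1$ gives the last assertion. ∎

**Remark 4.2.** The theorem concerns shape. A perturbation can change the rotor frequencies, so the traced figure may rotate slowly. We do not claim asymptotic stability, and we give no estimate for the size of the neighborhood.

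## V. Future Work

The construction establishes what branches can do, but it is not an efficient design. The first open problem is to bound the number of agents needed for a given curve and tolerance. A second is whether two right angles are necessary. If the rotors could instead be phase-locked with slightly acute angles, the pattern might become more robust. A third is whether every continuous closed curve can be followed over its entire period, since Corollary 3.10(b) leaves an arbitrarily short part of each period uncontrolled.
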